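\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{setspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{A Short Proof of the Coarse Revenue Guarantee in the Common-Value First-Price Auction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent I give a short proof of the formula of \citet{Zhang2026} for the lowest revenue of a common-value first-price auction across information structures and Bayes coarse correlated equilibria. The proof covers any number $N\ge2$ of buyers and any non-degenerate prior on a bounded interval $[0,\bar v]$, with or without atoms. Every equilibrium is tested against the same random bid, and the lower bound follows from the sign of one derivative. No reduction to identical play, rearrangement inequality, limiting argument for ties, or concavity lemma is needed. For priors with a continuous positive density, the case of equality also identifies all revenue-minimizing outcomes.
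\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

How little can a first-price auction raise when the seller does not know what the buyers know? \citet{BBM2017} answer this question for buyers who respond optimally to their information. A bidding algorithm with no regret promises less: it does as well on average as the best constant bid. The corresponding solution concept is Bayes coarse correlated equilibrium (BCCE), and the lowest revenue across information structures and BCCE is the \textbf{coarse revenue guarantee} (CRG).

\citet{Zhang2026} determines this guarantee for a bounded, non-degenerate common value and $N\ge2$ buyers. It is reached when all buyers place one and the same bid, which is zero up to a cutoff quantile of the value and rises afterward. Checking that this is an equilibrium takes a few lines. The substance of the theorem is that no other equilibrium raises less, and this paper gives a simpler proof of that fact.

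\paragraph{A lower bound from one deviation}
Let $\psi(q)$ be the bid at quantile $q$ in Zhang's equilibrium, and let $t$ be the cutoff. In any BCCE, a buyer could draw $q$ from $[t,1]$ with density proportional to $1/q$ and bid $\psi(q)$. Multiply the payoff from this deviation by $\log(1/t)$ and add the highest rival bid. One differentiation shows that, at each value separately, the sum is smallest when the rivals bid as they do in Zhang's equilibrium. Taking expectations gives a linear inequality between revenue and the buyer's payoff. Applied to the buyer who earns least, this inequality is the lower bound.

\paragraph{What the argument replaces}
The original proof first converts an arbitrary BCCE into one with identical bids. That step can already be skipped by following the proof of Zhang's Theorem 5, which concerns asymmetric priors. The resulting argument is the shortest earlier one I know, and its lower bound has four parts: a passage to the limit that handles ties, the Hardy--Littlewood rearrangement inequality, a bound on the quantile function of the rival bid, and a concavity lemma that solves the resulting nonlinear inequality.

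None of the four is needed here. The random bid has no atoms, so it ties with probability zero. The comparison is made value by value, so neither the distribution of the rival bid nor its dependence on the value has to be examined. The final inequality is linear. Uniqueness of the cutoff, which also came from the concavity lemma, is read off its defining equation after an exchange of integrals.

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:model} sets out the model. Section \ref{sec:char} states the characterization and explains the argument, and Section \ref{sec:conclusion} closes the paper. The complete proofs are in the Appendix. They rely on no result from the papers cited.

\section{Related Literature}\label{sec:lit}

The proof draws on three lines of work: coarse equilibria of auctions, duality for revenue guarantees, and the price of anarchy.

First, the characterization is due to \citet{Zhang2026}, where it appears as Theorems 1 and 6. The minimizing equilibrium and its verification, repeated here for completeness, come from that paper. So does the weight $1/q$, which is applied there to deviations that depend on the equilibrium under study. \citet{Feldman2016} had earlier solved the case of a commonly known value $v$, for which the minimum is $(1-Ne^{1-N})v$. Both papers obtain the lower bound by constraining a whole distribution of bids. From \citeauthor{Feldman2016} I borrow the step of selecting the buyer with the lowest payoff.

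Second, adding weighted gains from deviation to revenue and minimizing the sum at each value is the weak duality method that \citet{Du2018} develops for Bayes correlated equilibria; see also \citet{Brooks2021}. The virtual price below is a one-buyer variant of Du's virtual revenue. What this paper adds is an explicit set of multipliers for Zhang's problem and a short check that they are exact. The check has the form of the familiar argument that local incentive constraints and monotonicity imply global ones \citep{Myerson1981}.

Third, a random deviation whose payoff offsets the price is a standard tool for bounding welfare. For a bidder with known value $v$, \citet{Syrgkanis2013} use the bid $\delta$ with density $1/(v-\delta)$ on $[0,(1-1/e)v]$. Example \ref{ex:known} shows that the deviation used here reduces to theirs when there are two buyers and the value is known. Bounding the highest rival bid by the price is the simplest case of what \citet{Hartline2014} call revenue covering.

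\section{Model}\label{sec:model}

\subsection{Setup}

One good is sold to $N\ge2$ risk-neutral buyers who share a value $v\in[0,\bar v]$. The prior $\mu$ of $v$ has mean $m$, distribution function $F$, and quantile function
\[
Q(q)\coloneqq\inf\{x\in[0,\bar v]:F(x)\ge q\},\qquad q\in[0,1].
\]
Thus $Q$ is nondecreasing, and $Q(U)$ has law $\mu$ when $U$ is uniform on $[0,1]$. Except in Example \ref{ex:known}, the prior is \emph{non-degenerate}, meaning that it is not a point mass. In particular $m>0$. The following condition is imposed only where it is mentioned.

\begin{assumption}\label{ass:density}
The prior has a continuous, strictly positive density $f$ on $[0,\bar v]$.
\end{assumption}

Each buyer $i$ submits a bid $a_i\in[0,\bar v]$. The good goes to a highest bidder, chosen uniformly in case of a tie, at a price equal to that bid. The payoff $u_i(v,a)$ is $v-a_i$ times the probability that $i$ wins at the profile $a$. Write $M_i\coloneqq\max_{j\ne i}a_j$ for the highest rival bid.

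\subsection{Information and Coarse Obedience}

An information structure is a joint law of the value and one signal per buyer, with value marginal $\mu$. A decision rule assigns a distribution of bid profiles to each signal profile. Together they induce an \emph{outcome}, a joint law of $(v,a)$ with value marginal $\mu$. Every outcome arises in this way, since the bids themselves can serve as the signals. The equilibrium condition involves only the outcome, so signals need not be mentioned again.

\begin{definition}[Bayes Coarse Correlated Equilibrium]
An outcome is a BCCE if
\begin{equation}\label{eq:bcce}
\E[u_i(v,a)]\;\ge\;\E[u_i(v,\delta,a_{-i})]\qquad\text{for all $i$ and all }\delta\in[0,\bar v].
\end{equation}
\end{definition}

Given an outcome, let $R\coloneqq\E[\max_i a_i]$ be its revenue and $K_i\coloneqq\E[u_i(v,a)]$ the payoff of buyer $i$. A sale always takes place, so
\begin{equation}\label{eq:surplus}
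R+\textstyle\sum_iK_i=m .
\end{equation}
The guarantee $CRG(\mu)$ is the infimum of $R$ over all BCCE, and a \emph{worst case} is a BCCE with $R=CRG(\mu)$. An outcome has \emph{identical play} if all buyers almost surely place a common bid $c$.

\section{Characterization}\label{sec:char}

\subsection{A Family of Candidates}

Let $\Phi(q)\coloneqq\int_0^qQ(x)\,dx$. For a cutoff $t\in[0,1]$, define
\[
\psi_t(q)\coloneqq\frac{(\Phi(q)-\Phi(t))^+}{q}\quad\text{for }q\in(0,1],\qquad \psi_t(0)\coloneqq0 .
\]
The \emph{candidate} with cutoff $t$ is the identical play outcome with $v=Q(U)$ and $c=\psi_t(U)\in[0,\bar v]$. Exchanging the order of integration, its revenue is
\begin{equation}\label{eq:rho}
\rho(t)\coloneqq\int_t^1\frac1q\int_t^qQ(x)\,dx\,dq=\int_t^1Q(x)\log\frac1x\,dx .
\end{equation}
The cutoff is chosen so that each buyer earns $\Phi(t)$, the value of the good over the quantiles at which it is given away. By \eqref{eq:surplus}, this means
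\begin{equation}\label{eq:cutoff}
\rho(t)+N\Phi(t)=m .
\end{equation}

\subsection{Main Result}

\begin{theorem}[{\citealp[Theorem 1]{Zhang2026}}]\label{thm:density}
Suppose Assumption \ref{ass:density} holds. Given $\hat v\in[0,\bar v]$, put $H(v)=0$ for $v\le\hat v$ and
\[
H(v)=\frac1{F(v)}\int_{\hat v}^vzf(z)\,dz=\E_{z\sim\mu}[z\mid\hat v\le z\le v]\,\frac{F(v)-F(\hat v)}{F(v)}\qquad\text{for }v>\hat v .
\]
Exactly one pair $(R^*,\hat v)\in\mathbb R\times[0,\bar v]$ satisfies
\begin{equation}\label{eq:system}
\frac{m-R^*}{N}=\int_0^{\hat v}vf(v)\,dv,\qquad R^*=\int_0^{\bar v}H(v)f(v)\,dv .
\end{equation}
For this pair, $CRG(\mu)=R^*>0$, and identical play with $c=H(v)$ is a worst case.
\end{theorem}

Theorem \ref{thm:density} is the following statement written in the variable $v=Q(q)$.

\begin{theorem}[{\citealp[Theorem 6]{Zhang2026}}, in terms of the cutoff]\label{thm:general}
For every non-degenerate prior on $[0,\bar v]$, equation \eqref{eq:cutoff} has exactly one solution $t\in[0,1]$. The candidate with this cutoff is a worst case, and
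\[
CRG(\mu)=m-N\Phi(t)=\rho(t)>0 .
\]
The payoff $K^*=\Phi(t)$ lies in $(0,m)$ and is the only solution in $[0,m]$ of
\begin{equation}\label{eq:fixed}
m-NK=\int_0^1\frac{(\Phi(q)-K)^+}{q}\,dq .
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{app:proofs}. Once the cutoff is located, the proof consists of a lower bound and a check that the candidate attains it.

\paragraph{The virtual price}
With $t$ the solution of \eqref{eq:cutoff}, abbreviate
\[
\psi\coloneqq\psi_t,\qquad K^*\coloneqq\Phi(t),\qquad R^*\coloneqq\rho(t),\qquad\lambda\coloneqq\int_t^1\frac{dq}{q}=\log\frac1t .
\]
For a value $v$ and a highest rival bid $c\ge0$, define the \emph{virtual price}
\begin{equation}\label{eq:L}
L(v,c)\coloneqq c+\int_t^1\big(v-\psi(q)\big)\one\{c<\psi(q)\}\,\frac{dq}{q}.
\end{equation}
In a BCCE, the first term of $L(v,M_i)$ has expectation at most $R$. The second is a weighted sum of deviation payoffs, so its expectation is at most $\lambda K_i$. At the candidate both bounds are exact. Lemma \ref{lem:pointwise} shows that the candidate's bid minimizes $L$ at every value, and therefore
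\[
R+\lambda K_i\;\ge\;R^*+\lambda K^* .
\]
For revenue to fall below $R^*$ by some amount, each buyer would have to gain at least $\lambda$ times less than that amount, and the surplus released gives the average buyer $N$ times less. The inequality therefore requires a gain of $1/\lambda$ per unit of lost revenue where only $1/N$ is available. Since $\lambda<N$ by Lemma \ref{lem:cutoff}, revenue cannot fall.

\begin{example}[Uniform prior]
If $Q(q)=q$, then $\psi(q)=(q^2-t^2)/(2q)$ for $q\ge t$, and for $v,y\in[t,1]$,
\[
L(v,\psi(y))-L(v,\psi(v))=v\Big(\frac yv-1-\log\frac yv\Big).
\]
On this range the key inequality is simply $\log x\le x-1$. By \eqref{eq:rho}, the guarantee is $(1-t^2+2t^2\log t)/4$. For $N=2$ the cutoff is $t\approx0.673$ and the guarantee is about $0.047$.
\end{example}

\begin{example}[A known value]\label{ex:known}
Let $v=1$ with certainty. This prior is degenerate, and \eqref{eq:cutoff} has the two solutions $0$ and $e^{1-N}$. The second satisfies $0<t<1$, $\lambda<N$, and $Q(t)>0$, which is all that Steps 1 and 2 of the Appendix require of a solution. They give the guarantee $1-Ne^{1-N}$ of \citet{Feldman2016}. Here $\psi(q)=1-t/q$ on $[t,1]$, and the substitution $\delta=\psi(q)$ turns $dq/q$ into $d\delta/(1-\delta)$ on $[0,1-t]$. For $N=2$ this is the random bid of \citet{Syrgkanis2013}.
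\end{example}

Because the lower bound is proved value by value, its case of equality is easy to describe.

\begin{corollary}[All worst cases]\label{cor:all}
Under Assumption \ref{ass:density}, an outcome is a worst case if and only if the two highest bids both equal $H(v)$ almost surely and all buyers have the same expected payoff. In particular, the worst case is unique when $N=2$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

With a bounded common value, one random deviation certifies the coarse revenue guarantee of the first-price auction. The deviation depends on the prior and on the number of buyers, but not on the information structure or the equilibrium. The tie between the top bids, which the original proof arranges at the outset, emerges here as a condition for equality. I have not addressed the other results of \citet{Zhang2026}, such as those on reserve prices and on values that differ across buyers.

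\appendix

\section{Proofs for Section \ref{sec:char}}\label{app:proofs}

\subsection*{Proof of Theorems \ref{thm:density} and \ref{thm:general}}

Let $\mu$ be any non-degenerate prior on $[0,\bar v]$.

\begin{lemma}[The cutoff]\label{lem:cutoff}
Equation \eqref{eq:cutoff} has exactly one solution $t\in[0,1]$. It satisfies $e^{-N}<t<1$, $Q(t)>0$, and $\Phi(t)>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:rho} and $m=\int_0^1Q$, the equation can be written as
\begin{equation}\label{eq:cutoff2}
\int_0^t(N+\log q)\,Q(q)\,dq=\int_0^1(1+\log q)\,Q(q)\,dq .
\end{equation}
As $1+\log q$ integrates to zero, the right side equals $\int_0^1(1+\log q)(Q(q)-Q(1/e))\,dq$. This is positive, because the two factors never have opposite signs and $Q$ is not almost everywhere constant. The left side is continuous in $t$, vanishes at $t=0$, and exceeds the right side by $(N-1)m$ at $t=1$. So a solution exists, and every solution lies in $(0,1)$.

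At a solution $t$ the left side is positive. Hence $\Phi(t)>0$, and $N+\log q$ and $Q(q)$ are both positive at some $q<t$. Being nondecreasing, they are positive on $[t,1]$. Thus $t>e^{-N}$, $Q(t)>0$, and the left side increases strictly beyond $t$. No solution can therefore lie above another.
\end{proof}

Fix this $t$, and note that $0<\lambda<N$. The bid $\psi$ vanishes on $[0,t]$. On $[t,1]$ it is Lipschitz and satisfies $q\psi(q)=\int_t^qQ\le(q-t)Q(q)<qQ(q)$. Differentiating the equality gives
\begin{equation}\label{eq:ode}
\psi'(q)=\frac{Q(q)-\psi(q)}{q}>0\qquad\text{for almost every }q\in(t,1).
\end{equation}
So $\psi$ increases strictly on $[t,1]$, from $0$ to $m-K^*$. For $q\in(t,1]$ the event $\psi(U)<\psi(q)$ is then the event $U<q$, and
\begin{equation}\label{eq:indifference}
\E\big[(Q(U)-\psi(q))\one\{\psi(U)<\psi(q)\}\big]=\Phi(q)-q\psi(q)=K^* .
\end{equation}

\begin{lemma}[Pointwise minimum]\label{lem:pointwise}
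For every $x\in[0,1]$, the bid $c=\psi(x)$ minimizes $L(Q(x),c)$ over $c\ge0$.
\end{lemma}

\begin{proof}
Put $v=Q(x)$. Since $L(v,c)=c$ for $c\ge\psi(1)$, it is enough to consider $c=\psi(y)$ with $y\in[t,1]$. The function
\[
y\mapsto L(v,\psi(y))=\psi(y)+\int_y^1\frac{v-\psi(q)}{q}\,dq
\]
is Lipschitz, and by \eqref{eq:ode} its derivative is almost everywhere
\begin{equation}\label{eq:sign}
\frac{Q(y)-\psi(y)}{y}-\frac{v-\psi(y)}{y}=\frac{Q(y)-Q(x)}{y}.
\end{equation}
This is nonpositive for $y<x$ and nonnegative for $y>x$. The minimum over $[t,1]$ is therefore reached at $y=\max\{x,t\}$, where $\psi(y)=\psi(x)$.
\end{proof}

\paragraph{Step 1: every BCCE raises at least $R^*$.}
Let $\ell(v)\coloneqq\inf_{c\ge0}L(v,c)$, which is Lipschitz with constant $\lambda$ because each $L(\cdot,c)$ is. By Lemma \ref{lem:pointwise}, Fubini's theorem, and \eqref{eq:indifference},
\[
\E_\mu[\ell(v)]=\E\big[L(Q(U),\psi(U))\big]=R^*+\lambda K^* .
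\]
Now take any BCCE and any buyer $i$. For each $(v,a)$, at most one $q\in[t,1]$ has $\psi(q)=M_i$, and at every other $q$ we have $u_i(v,\psi(q),a_{-i})=(v-\psi(q))\one\{M_i<\psi(q)\}$. Integrate \eqref{eq:bcce} at $\delta=\psi(q)$ against $dq/q$ over $[t,1]$, and add the inequality $R\ge\E[M_i]$. The integrand is bounded, so Fubini's theorem gives
\begin{equation}\label{eq:main}
R+\lambda K_i\;\ge\;\E[L(v,M_i)]\;\ge\;\E[\ell(v)]\;=\;R^*+\lambda K^* .
\end{equation}
By \eqref{eq:surplus} some buyer has $K_i\le(m-R)/N$, and by \eqref{eq:cutoff} we have $K^*=(m-R^*)/N$. For that buyer, \eqref{eq:main} yields $(1-\lambda/N)(R-R^*)\ge0$. Since $\lambda<N$, it follows that $R\ge R^*$.

\paragraph{Step 2: the candidate is a BCCE.}
The candidate raises $R^*$, so each buyer earns $(m-R^*)/N=K^*$. A deviation to $0$ shares the good when $U\le t$ and otherwise loses, for a payoff of $K^*/N$. A deviation to $\delta\in(0,m-K^*]$ has the form $\psi(q)$ with $q\in(t,1]$. It ties only when $U=q$, so it earns $K^*$ by \eqref{eq:indifference}. Any higher $\delta$ wins for sure and yields $m-\delta<K^*$. Thus \eqref{eq:bcce} holds, and with Step 1 we obtain $CRG(\mu)=R^*$. This number is positive by \eqref{eq:rho}, since $t<1$ and $Q(t)>0$.

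\paragraph{The two forms of the cutoff equation.}
Every $K\in[0,m]$ equals $\Phi(s)$ for some $s\in[0,1]$, and \eqref{eq:fixed} at this $K$ is \eqref{eq:cutoff} at $s$. By Lemma \ref{lem:cutoff}, $K^*$ is therefore the only solution of \eqref{eq:fixed}, and $0<K^*<m/N$. This completes the proof of Theorem \ref{thm:general}.

Under Assumption \ref{ass:density}, $F$ is a bijection from $[0,\bar v]$ to $[0,1]$ with inverse $Q$, and $\Phi(F(v))=\int_0^vzf(z)\,dz$. With $s=F(\hat v)$ we have $H=\psi_s\circ F$, and the right sides of \eqref{eq:system} are $\Phi(s)$ and $\rho(s)$. So a pair solves \eqref{eq:system} exactly when $s$ solves \eqref{eq:cutoff} and its first entry is $\rho(s)$. The only such pair is $(\rho(t),Q(t))$, and the candidate's bid is $\psi(U)=H(Q(U))$. This proves Theorem \ref{thm:density}. \qed

\subsection*{Proof of Corollary \ref{cor:all}}

In a worst case $R=R^*$, so \eqref{eq:main} gives $K_i\ge K^*$ for every $i$. The payoffs sum to $NK^*$, so each equals $K^*$ and every inequality leading to \eqref{eq:main} is an equality. Hence, almost surely and for every $i$, $M_i=\max_ja_j$ and $M_i$ minimizes $L(v,\cdot)$. The first property says that the two highest bids coincide. Under Assumption \ref{ass:density}, $Q$ is strictly increasing, so \eqref{eq:sign} is nonzero for $y\ne x$. Since also $L(v,c)=c$ for $c\ge\psi(1)$, the only minimizer is $\psi(F(v))=H(v)$.

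Conversely, let the two highest bids equal $H(v)$ and let the payoffs be equal. Then $R=R^*$, $K_i=K^*$, and $M_i=H(v)$ for every $i$. The law of $H(v)$ has no atom other than $0$, and all bids are zero when $H(v)=0$. Each deviation therefore earns what it earned in Step 2, and the outcome is a worst case. \qed

\end{document}
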